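# Sharp low-rank and low-frequency approximation of smooth positional bases in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Zhong (2023) explain the geometry of positional vectors in transformers by an approximation theorem: a Gram matrix whose mixed differences of order $m$ are at most $S$ lies within $6S/(8k)^m$, in normalized operator norm, of a Gram matrix built from $k$ cosines. We find the asymptotically exact error in this problem. With $T$ positions, $k$ frequencies and any rank $r\le k$, the worst-case error in the regime $1\ll S^{1/2m}\ll k\ll T$ is

$$
(1+o(1))\max\left\{\min\Big(\frac1{r+1},\ \frac{(2m+1)S}{\pi^{2m}r^{2m+1}}\Big),\ \ \frac{\kappa_m}{2}\,\frac{\sqrt S}{(\pi k)^m}\right\},
$$

where $\kappa_m\in(0.90,0.91)$ is explicit. We also show that (1) rank and frequency constraints decouple exactly for every Gram matrix, (2) no other fixed set of $k$ vectors improves the constants, and (3) the same error is attainable without the reflection and centering assumptions of the original theorem.

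## 1 Introduction

The hidden states of a transformer, averaged over inputs, trace out a curve indexed by position. Song and Zhong (2023) call this curve the *positional basis*, and observe that it is low-dimensional and slowly oscillating in many trained models. Their Theorem 1 derives both properties from smoothness of its Gram matrix.

That theorem leaves three questions: (1) how many dimensions are needed, as opposed to frequencies; (2) what the true error is, and whether other vectors do better than cosines; (3) whether smoothness must be assumed after reflection at the ends of the sequence. We answer all three.

Let $p_1,\dots,p_T\in\mathbb R^d$ be unit vectors with Gram matrix $G$. We call $G$ *centered* if $\sum_tp_t=0$. Extend the sequence by reflection, $p_{1-t}=p_t=p_{t+2T}$, and put

$$
\tilde G_{t,t'}=\langle p_t,p_{t'}\rangle,\qquad \nabla p_t=T(p_t-p_{t-1}).
$$

The operator $\Delta^{(m,m)}$ applies $\nabla^m$ in both indices, where $m\ge1$. Its output is again a Gram matrix, so the smoothness measure of Song and Zhong is

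$$
S_m(G):=\|\Delta^{(m,m)}\tilde G\|_{\max}=\max_{t\in\mathbb Z}\|\nabla^mp_t\|^2 .
$$

### 1.1 A two-parameter approximation problem

For a dictionary $F\in\mathbb R^{T\times k}$ and integers $1\le r\le k<T$, define

$$
\mathrm{err}_r(G,F)=\min_{B\in\mathbb R^{k\times r}}\frac1T\big\|G-FB(FB)^\top\big\|_{\rm op}.
$$

Let $x_t=(t-\frac12)/T$. The type-II cosine vectors are $c_j=(\cos\pi jx_t)_{t\le T}$, and $C_k=[c_0,\dots,c_{k-1}]$. For centered $G$, the bound to be improved is

$$
\mathrm{err}_k(G,C_k)\le\frac{6\,S_m(G)}{(8k)^m}. \tag{1}
$$

**On the choice of cosines.** Song and Zhong work with the type-II transform, but their theorem is printed with the transposed vectors $(\cos((s-\frac12)(t-1)\pi/T))_{t\le T}$, $s\le k$. With those vectors it fails (Section A.3). We therefore compare with the reading (1), which follows from Theorem 1 below.

### 1.2 Notations

Eigenvalues $\lambda_i(G)$ are in decreasing order, and $\Pi_k$ is the orthogonal projection onto the span of $C_k$. We write $\omega_j=2T\sin(\pi j/2T)$, so $2j\le\omega_j\le\pi j$ for $0\le j\le T$. The index $l$ always runs over positive odd integers. Set

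$$
\sigma(s)=\sum_l l^{-s},\qquad \kappa_m^2=\frac8{\pi^2}\,\sigma(2m+2).
$$

The numbers $\kappa_m$ decrease from $\kappa_1=\pi/\sqrt{12}$ to $\sqrt8/\pi$. Throughout, $S=L^{2m}$ with $L\ge1$. Constants in $O(\cdot)$ depend only on $m$ unless stated otherwise.

## 2 Low rank and low frequency decouple

The first result holds at every finite size.

*Imposing low rank and low frequency together costs no more than the harder of the two.*

**Theorem 1.** *Let $G$ be a Gram matrix of unit vectors with $S_m(G)\le S$, and let $1\le r\le k<T$. Then*

$$
\mathrm{err}_r(G,C_k)=\frac1T\max\big\{\lambda_{r+1}(G),\ \|(I-\Pi_k)G\|_{\rm op}\big\}. \tag{2}
$$

*The two terms satisfy*

$$
\frac{\lambda_{r+1}(G)}T\le\min\Big(\frac1{r+1},\frac{(2m+1)S}{r\,\omega_r^{2m}}\Big),\qquad
\frac{\|(I-\Pi_k)G\|_{\rm op}}T\le\frac{\sqrt S}{\omega_k^m}, \tag{3}
$$

*and, more precisely,*

$$
\frac{\|(I-\Pi_k)G\|_{\rm op}}T\le\Big(\frac{\kappa_m}2+O\Big(\frac Lk+\frac{k^2}{T^2}\Big)\Big)\frac{\sqrt S}{(\pi k)^m}. \tag{4}
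$$

*If $G$ is centered and $T\ge3$, then $\mathrm{err}_k(G,C_k)\le\sqrt S/(2k)^m\le3S/(8k)^m$.*

Thus (1) holds with $\sqrt S$ in place of a constant multiple of $S$, and the new bound is always the smaller one.

**Far fewer dimensions than frequencies are needed.** By (2) and (3), the error $\sqrt S/(2k)^m$ is already reached at rank $O\big((\sqrt S\,k^m)^{1/(2m+1)}\big)$. For fixed $S$ this is $o(\sqrt k)$, whereas (1) uses rank $k$.

**Where the constant comes from.** The intuition behind (4) is as follows. The high-frequency error is a product of the mass of the curve in some direction and its fast oscillation in that direction. On a sphere, small oscillations are tangential, so the product has the form $s\sqrt{1-s^2}\le\frac12$. The factor $\kappa_m$ arises because the worst oscillation has a square wave as its $m$-th derivative.

## 3 Cosines are optimal, with or without reflection

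Reflection is a real restriction. For the circle $p_t=(\cos2\pi x_t,\sin2\pi x_t)$, it creates corners and $S_2(G)$ grows like $T^2$. We therefore also consider the interior smoothness

$$
S_m^\circ(G)=\max_{m<t\le T}\|\nabla^mp_t\|^2\le S_m(G).
$$

Let $\mathcal G(S)$ consist of the centered Gram matrices of $T$ unit vectors, in any dimension, with $S_m(G)\le S$. Let $\mathcal G^\circ(S)\supset\mathcal G(S)$ consist of all Gram matrices of $T$ unit vectors with $S^\circ_m(G)\le S$. For the larger class we use slightly stretched cosines:

$$
C_k^\circ=\Big[\cos\frac{\pi j(t+n-\frac12)}{T+2n}\Big]_{1\le t\le T,\ 0\le j<k},\qquad n=\lceil T/L\rceil .
$$

**Theorem 2.** *Fix $m\ge1$ and $\varepsilon>0$. There is $N_0$ such that the following holds whenever $L\ge N_0$, $k\ge N_0L$, $T\ge N_0k$ and $1\le r\le k$. Put*

$$
\mathcal E=\max\left\{\min\Big(\frac1{r+1},\frac{(2m+1)S}{\pi^{2m}r^{2m+1}}\Big),\ \frac{\kappa_m}2\frac{\sqrt S}{(\pi k)^m}\right\}.
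$$

*(a) Every $G\in\mathcal G(S)$ satisfies $\mathrm{err}_r(G,C_k)\le(1+\varepsilon)\mathcal E$.*

*(b) Every $G\in\mathcal G^\circ(S)$ satisfies $\mathrm{err}_r(G,C^\circ_k)\le(1+\varepsilon)\mathcal E$.*

*(c) For every $F\in\mathbb R^{T\times k}$, some $G\in\mathcal G(S)$ satisfies $\mathrm{err}_r(G,F)\ge(1-\varepsilon)\mathcal E$.*

Hence $\inf_F\sup_G\mathrm{err}_r(G,F)\sim\mathcal E$ for both classes. For example, when $m=1$ and $r=k$, the bound $3S/(4k)$ in (1) is replaced by the sharp value $\sqrt S/(4\sqrt3\,k)$.

## 4 Related work

The problem and the reflection device are due to Song and Zhong (2023). Cirrincione (2026) studies the rank of positional encodings through multidimensional scaling of corpus statistics, which is a different question. We know of no earlier determination of the minimax error in Theorem 2.

The two orders of decay are classical when taken separately. Eigenvalue decay of order $r^{-2m-1}$ is known for smooth positive kernels (Reade, 1983; Ha, 1986; Griebel and Li, 2018). For scalar functions with a mean-square derivative bound and reflecting boundary conditions, cosines attain the optimal error $(\pi k)^{-m}$ (Kolmogorov, 1936; Floater and Sande, 2019). Yang and Zhang (2026) treat uniform splines without boundary conditions. The bounds (3) are discrete versions of these standard arguments. They give the frequency constant $1$, whereas the true constant is $\kappa_m/2\approx0.45$.

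The number $\kappa_m$ is the mean-square norm of the Euler perfect spline. It occurs in the scalar width theorems of Ligun, Makovoz and Pinkus; see Pinkus (1985) and Korneichuk (1991). Lemma 3(b) belongs to that theory, as does the use of perfect splines and antipodal theorems for lower bounds, which goes back to Tikhomirov. Here we adapt that method to centered curves on a sphere.

Lemma 3(a) is an inequality of Bohr–Favard type with position-dependent amplitude. Its proof borrows band-limited Hermite interpolation from the Beurling–Selberg method (Vaaler, 1985) and from Cohn and Kumar (2007). Lemma 1 is a positive semidefinite, rank-constrained form of the completion theorem of Parrott (1978) and Davis, Kahan and Weinberger (1982). Sou and Rantzer (2012) treat rank constraints without positivity.

## 5 Limitations

Theorem 2 identifies the constants for fixed $m$ and $1\ll L\ll k\ll T$. For small $L$, or $k$ comparable to $L$ or $T$, Theorem 1 remains valid but we do not claim its constants are optimal. The frequency lower bound uses planar curves, while the rank lower bound uses dimension up to $r+4$. All results are worst-case statements, and they do not explain why training produces smoothness.

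# Appendix

## A Proofs for theoretical results

For $f\in\mathbb R^T$ let $\|f\|_T^2=T^{-1}\sum_tf_t^2$. For a $2T$-periodic sequence $g$, put

$$
\hat g_j=\frac1{2T}\sum_{t=1}^{2T}g_te^{-\mathrm i\pi jt/T},\qquad
|g|_*^2=\sum_{-T<j\le T,\ |j|\ge k}\omega_j^{-2m}|\hat g_j|^2 .
$$

The operator $\nabla$ multiplies $|\hat g_j|$ by $|\omega_j|$, and the reflection of $c_j$ has frequencies $\pm j$. So for $f$ extended by reflection,

$$
\|(I-\Pi_k)f\|_T=|\nabla^mf|_* . \tag{5}
$$

We also use the discrete Leibniz rule

$$
\nabla^j(fg)_t=\sum_{i=0}^j\binom ji(\nabla^if)_t\,(\nabla^{j-i}g)_{t-i}. \tag{6}
$$

### A.1 Proof of Theorem 1

Identity (2) is a case of the following lemma.

**Lemma 1.** *Let $G\succeq0$, let $1\le r\le k<T$, and let $\Pi$ be the orthogonal projection onto the span of $F\in\mathbb R^{T\times k}$. Then*

$$
T\,\mathrm{err}_r(G,F)=\max\{\lambda_{r+1}(G),\|(I-\Pi)G\|_{\rm op}\}.
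$$

*Proof.* The approximants are exactly the positive semidefinite matrices of rank at most $r$ that are annihilated by $I-\Pi$. Together with the Eckart–Young bound, this gives "$\ge$". The case $F=0$ is trivial.

Take $\tau$ larger than the maximum, and write $G$ in blocks along the range and kernel of $\Pi$. Then $G_{21}G_{12}+G_{22}^2\prec\tau^2I$. Consider the Schur complements of $G\pm\tau I$,

$$
X_\pm=G_{11}\pm\tau I-G_{12}(G_{22}\pm\tau I)^{-1}G_{21}.
$$

We have $X_+\succ0$ and

$$
X_+-X_-=2\tau\big(I-G_{12}(\tau^2I-G_{22}^2)^{-1}G_{21}\big)\succ0 .
$$

Since $G_{22}-\tau I\prec0$, the matrix $X_-$ has as many positive eigenvalues as $G-\tau I$, hence at most $r$.

Let $Y$ be the positive part of $X_+^{-1/2}X_-X_+^{-1/2}$, and let $X=X_+^{1/2}YX_+^{1/2}$. Then $X\succeq0$, $\operatorname{rank}X\le r$, and $X_-\preceq X\preceq X_+$. By Schur complements, the last two inequalities say that

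$$
-\tau I\preceq G-(X\oplus0)\preceq\tau I.
$$

Let $\tau$ decrease to the maximum and use compactness. ∎

**The explicit bounds.** Let $H$ be the symmetric matrix with $Hc_j=\omega_j^{2m}c_j$ for $0\le j<T$. Let $v_i$ be orthonormal eigenvectors of $G$. Parseval's identity and Ky Fan's minimum principle give

$$
\frac1{2T}\sum_{t=1}^{2T}\|\nabla^mp_t\|^2=\frac{\operatorname{tr}(HG)}T
\ge\frac{\lambda_{r+1}}T\sum_{i\le r+1}v_i^\top Hv_i
\ge\frac{\lambda_{r+1}}T\sum_{j=0}^r\omega_j^{2m}
\ge\frac{\lambda_{r+1}}T\,\frac{r\,\omega_r^{2m}}{2m+1}. \tag{7}
$$

The last step uses $\omega_j\ge j\omega_r/r$. Together with $\operatorname{tr}G=T$, this proves the first bound in (3).

For a unit vector $v\in\mathbb R^T$, write $\sum_tv_tp_t=\tau e$ with $\tau\ge0$ and $\|e\|=1$. Put $f_t=\langle p_t,e\rangle$. Then $Gv=\tau f$ and $\tau=\langle v,f\rangle\le\|f\|$. By (5),

$$
\frac1T\|(I-\Pi_k)G\|_{\rm op}\le\sup_{\|e\|=1}\|f\|_T\,|\nabla^mf|_* . \tag{8}
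$$

Since $|f_t|\le1$ and $|\nabla^mf_t|\le\sqrt S$, the second bound in (3) follows.

The matrix $\Pi_kG$ has rank at most $k$, so $\lambda_{k+1}(G)\le\|(I-\Pi_k)G\|_{\rm op}$. Hence $\mathrm{err}_k(G,C_k)\le\sqrt S/(2k)^m$.

Suppose now that $G$ is centered and $T\ge3$. The coefficients $b_j=\sqrt2\,T^{-1}\sum_tp_t\cos\pi jx_t$ satisfy $\sum_{j=1}^{T-1}\|b_j\|^2=1$, and

$$
\|b_1\|\le\frac{\sqrt2}T\sum_t|\cos\pi x_t|\le\frac{\sqrt2}{T\sin(\pi/2T)}\le\frac{\sqrt8}3 .
$$

Thus $S\ge\sum_j\omega_j^{2m}\|b_j\|^2\ge16^m/9$, which gives $\sqrt S/(2k)^m\le3S/(8k)^m$.

**The sharp constant.** It remains to prove (4). On $[0,\pi]$ define

$$
\nu_0(h)=\frac4{\pi^2}\sum_l\Big(\frac{(\pi-h)\cos lh}{l^{2m}}+\frac{2m\sin lh}{l^{2m+1}}\Big),\qquad
\nu(h)=\nu_0(h)-m\kappa_m^2\sin h .
$$

Let $W_0(\xi)=\int_0^\pi\nu_0(h)\cos\xi h\,dh$, and define $W$ from $\nu$ in the same way.

**Lemma 2.** *These functions have the following properties.*

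1. *$W_0(\xi)\le\xi^{-2m}$ for real $\xi\ne0$. Also $W\ge0$ on $\mathbb R$, and $W(\xi)\ge\xi^{-2m}$ for $|\xi|\ge1$.*
2. *$\int_0^\pi\nu_0(h)(1-2h/\pi)\,dh=\int_0^\pi\nu(h)\,dh=\kappa_m^2$, and $\int_0^\pi h\nu(h)\,dh=0$.*
3. *$\nu_0\ge0$ and $\nu(\pi)=0$. For some $h_0\in(0,\pi)$, we have $\nu'\le0$ on $(0,h_0)$ and $\nu'\ge0$ on $(h_0,\pi)$.*

*Proof.* (1) Put $a_i=\frac8{\pi^2}(2i+1)\sigma(2i+2)$, $\beta=2m\kappa_m^2$ and $\psi(\xi)=\cos^2(\pi\xi/2)$. For $|\xi|<1$, partial fractions give

$$
\frac1{\psi(\xi)}=\frac4{\pi^2}\sum_l\sum_\pm\frac1{(l\pm\xi)^2}=\sum_{i\ge0}a_i\xi^{2i}.
$$

Direct integration gives

$$
\int_0^\pi(\pi-h)\cos lh\cos\xi h\,dh=\sum_\pm\frac{\psi(\xi)}{(l\pm\xi)^2},\qquad
\int_0^\pi\sin lh\cos\xi h\,dh=\sum_\pm\frac{\psi(\xi)}{l\pm\xi}.
$$

Expanding the fractions in powers of $\xi$, we obtain for $|\xi|<1$

$$
W_0=\psi\sum_{i\ge0}a_{m+i}\xi^{2i},\qquad
W=W_0-\frac{\beta\psi}{1-\xi^2}=\psi\sum_{i\ge0}(a_{m+i}-\beta)\xi^{2i}.
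$$

By analytic continuation, $W_0=\xi^{-2m}-\psi\sum_{j=1}^ma_{m-j}\xi^{-2j}$ for all $\xi\ne0$. This proves the claim about $W_0$. For $|\xi|>1$ it also gives

$$
W-\xi^{-2m}=\psi\Big(\beta\sum_{j\ge1}\xi^{-2j}-\sum_{j=1}^ma_{m-j}\xi^{-2j}\Big).
$$

From $1\le\sigma(s)\le1+\frac1{2(s-1)}$ we get

$$
\tfrac{\pi^2}8a_i\in[2i+1,\,2i+\tfrac32],\qquad \tfrac{\pi^2}8\beta\in[2m,\,2m+\tfrac12].
$$

So $a_i\le\beta$ for $i<m$ and $a_i\ge\beta$ for $i\ge m$. Both claims about $W$ follow, using continuity at $\pm1$.

(2) The formulas above show that $W_0(l)=W(l)=l^{-2m}$ and $W(0)=a_m-\beta=\kappa_m^2$. On $[0,\pi]$ we have $1-2h/\pi=\frac8{\pi^2}\sum_ll^{-2}\cos lh$. Hence both $\nu_0$ and $\nu$ have integral $\kappa_m^2$ against $1-2h/\pi$. Comparing with $\int\nu=W(0)$ gives $\int h\nu=0$.

(3) Let $\Phi_m(y)=\sum_ll^{-2m-1}\sin ly$. On $(0,\pi)$ we have $\Phi_0=\pi/4$ and $\Phi_m''=-\Phi_{m-1}$, and $\Phi_m$ vanishes at both endpoints. By induction, $\Phi_m$ is nonnegative and concave. Thus $y\Phi_m'\le\Phi_m$, and

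$$
\tfrac{\pi^2}4\,\nu_0(\pi-y)=2m\Phi_m(y)-y\Phi_m'(y)\ge0 .
$$

Clearly $\nu(\pi)=0$.

For $m=1$ we have $\Phi_1=\pi y(\pi-y)/8$, so $\nu'(h)=-\frac12-\frac{\pi^2}{12}\cos h$. This has the required signs. For $m\ge2$,

$$
-\tfrac{\pi^2}4\,\nu'(\pi-y)=y\sin y-\cos y+R(y),
$$

$$
R(y)=\sum_{l\ge3}\Big(\frac{(2m-1)\cos ly}{l^{2m}}+\frac{y\sin ly}{l^{2m-1}}-\frac{2m\cos y}{l^{2m+2}}\Big).
$$

The coefficients in $R$ and $R'$ are largest in modulus at $m=2$. The bound $\sum_{l\ge3}l^{-s}\le3^{-s}+\frac{3^{1-s}}{2(s-1)}$ is below $0.28,\ 0.065,\ 0.019,\ 0.002$ for $s=2,3,4,6$. Therefore $|R|<0.3$ and $|R'(y)|\le0.14+0.28y$ on $[0,\pi]$.

The function $y\sin y-\cos y$ is at most $-5/8$ on $[0,\frac12]$ and at least $1$ on $[\frac\pi2,\pi]$. In between, its derivative is at least $2\sin\frac12>0.9>|R'|$. So the sum changes sign exactly once, from negative to positive. This is the required sign pattern for $\nu'$. ∎

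For a bounded real periodic function $u$, write $\operatorname{av}u$ for its mean and $\sum_\xi\hat u(\xi)e^{\mathrm i\xi x}$ for its Fourier series.

**Lemma 3.** *Let $\Omega>0$.*

*(a) Let $A$ be bounded with the same period as $u$. Suppose $u(y)^2\le A(x)$ whenever $0\le y-x\le\pi/\Omega$. Then*

$$
\sum_{|\xi|\ge\Omega}\xi^{-2m}|\hat u(\xi)|^2\le\kappa_m^2\,\Omega^{-2m}\operatorname{av}A .
$$

*(b) Suppose $u$ has period $\ell$, mean zero, values $\pm1$, and at most $\ell\Omega/\pi$ sign changes per period. Then*

$$
\sum_{\xi\ne0}\xi^{-2m}|\hat u(\xi)|^2\ge\kappa_m^2\Omega^{-2m}.
$$

*Proof.* Rescale so that $\Omega=1$. Consider the continuous function

$$
\rho(h)=\operatorname{av}\big(u(\cdot)\,u(\cdot+h)\big)=\sum_\xi|\hat u(\xi)|^2\cos\xi h .
$$

(a) Real numbers with $u_0^2,u_1^2,u_2^2\le A$ satisfy $u_0u_1+u_1u_2-u_0u_2\le A$, as one checks at the vertices of the cube. Apply this to the values of $u$ at $x$, $x+h_1$, $x+h_1+h_2$, and average over $x$. With $g=\operatorname{av}A-\rho$, the result is

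$$
g(h_1+h_2)\le g(h_1)+g(h_2)\qquad(h_1,h_2\ge0,\ h_1+h_2\le\pi).
$$

Let $D(h)=\int_0^hg$. Integrating over $h_1+h_2=h$ gives $hg(h)\le2D(h)$. Hence $D(h)/h^2$ is nonincreasing.

By Lemma 2, $\int h^2\nu'=-2\int h\nu=0$. Integration by parts now yields

$$
\int_0^\pi\nu g=-\int_0^\pi h^2\nu'(h)\Big(\frac{D(h)}{h^2}-\frac{D(h_0)}{h_0^2}\Big)dh\ge0 .
$$

The sum in (a) is therefore at most $\sum_\xi W(\xi)|\hat u(\xi)|^2=\int\nu\rho\le\kappa_m^2\operatorname{av}A$.

(b) The proportion of $x$ with $u(x)\ne u(x+h)$ is at most $h/\pi$, so $\rho(h)\ge1-2h/\pi$. By Lemma 2, the sum is at least $\sum_\xi W_0(\xi)|\hat u(\xi)|^2=\int\nu_0\rho\ge\kappa_m^2$. ∎

The next lemma is a standard Landau–Kolmogorov estimate. In Lemmas 4 and 5, constants may also depend on $K$.

**Lemma 4.** *Let $L\le T$ and $n=\lceil T/L\rceil$. Suppose unit vectors $p_t$, indexed by at least $mn+1$ consecutive integers, satisfy $\|\nabla^mp_t\|\le KL^m$ wherever this is defined. Then $\|\nabla^jp_t\|=O(L^j)$ for $0\le j\le m$.*

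*Proof.* Work on a window $t_0\le t\le t_0+mn$. Let $Q$ be the polynomial of degree less than $m$ that agrees with $p$ at the first $m$ points. Repeated summation gives

$$
\|\nabla^j(p-Q)\|\le(mn/T)^{m-j}KL^m=O(L^j).
$$

In particular, $Q$ is $O(1)$ at $t_0,t_0+n,\dots,t_0+mn$. Lagrange interpolation at these nodes gives $\|\nabla^jQ\|=O((T/n)^j)=O(L^j)$. ∎

We prove (4) in a form that permits a thin exceptional layer, for use in Theorem 2.

**Lemma 5.** *Let $L\le k<T$ and $\eta\ge0$. Suppose the reflected unit vectors satisfy $\|\nabla^mp_t\|\le KL^m$ for all $t$, and $\|\nabla^mp_t\|\le L^m$ when $\operatorname{dist}(t,T\mathbb Z)\ge\eta T$. Put $\epsilon=L/k+k^2/T^2+\eta$. Then*

$$
\frac1T\|(I-\Pi_k)G\|_{\rm op}\le\Big(\frac{\kappa_m}2+O(\epsilon)\Big)\Big(\frac L{\pi k}\Big)^m .
$$

*Proof.* Fix $e$ and $f$ as in (8). Set

$$
\bar p_t=\tfrac12(p_t+p_{t-m}),\qquad \bar f_t=\langle\bar p_t,e\rangle,\qquad q_t=\langle\nabla^mp_t,\bar p_t\rangle.
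$$

Split the $m$-th difference into a radial part and a remainder:

$$
\nabla^mf_t=\bar f_tq_t+L^mu_t,\qquad u_t=L^{-m}\langle\nabla^mp_t,\ e-\bar f_t\bar p_t\rangle .
$$

Applying (6) to $\langle p_t,p_t\rangle=1$ gives

$$
q_t=-\frac12\sum_{j=1}^{m-1}\binom mj\langle\nabla^jp_t,\nabla^{m-j}p_{t-j}\rangle .
$$

Only differences of order less than $m$ appear. Lemma 4 therefore gives $\nabla(\bar fq)=O(L^{m+1})$, and

$$
|\bar fq|_*\le\omega_k^{-m-1}\max_t|\nabla(\bar fq)_t|=O\big((L/k)^{m+1}\big). \tag{9}
$$

Since $\|\bar p_t\|\le1$, we have $\|e-\bar f_t\bar p_t\|^2\le1-\bar f_t^2$. Hence $u_t^2\le K^2$ everywhere, and $u_t^2\le1-\bar f_t^2$ outside the exceptional layer. For $(t-1)/T<x\le t/T$, define $2$-periodic functions by

$$
U(x)=u_t,\qquad A(x)=1-f_t^2+K'L/k+K^2\,\mathbf 1\{\operatorname{dist}(x,\mathbb Z)\le\eta+2/k\}.
$$

Because $\nabla f=O(L)$, a large enough constant $K'$ ensures that $U(y)^2\le A(x)$ for $0\le y-x\le1/k$.

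Integrating the step function gives $|\hat U(\pi j)|=|\hat u_j|\,\omega_j/(\pi j)$. Also $\pi j/\omega_j=1+O(j^2/T^2)$ for $0<|j|\le T$. Lemma 3(a) with $\Omega=\pi k$, together with Parseval's identity for the error term, gives

$$
|u|_*^2\le\sum_{k\le|j|\le T}\frac{1+O(j^2/T^2)}{(\pi j)^{2m}}|\hat U(\pi j)|^2
\le\frac{\kappa_m^2(1-\|f\|_T^2)+O(\epsilon)}{(\pi k)^{2m}} .
$$

Finally, $\|f\|_T\le1$ and $\|f\|_T^2(1-\|f\|_T^2)\le\frac14$. Thus $\|f\|_T|u|_*\le(\kappa_m/2+O(\epsilon))(\pi k)^{-m}$. Combine this with (8) and (9). ∎

Taking $K=1$ and $\eta=0$ proves (4) for $L\le k$. For $L>k$, it follows from (3). This completes the proof of Theorem 1.

### A.2 Proof of Theorem 2

It suffices to prove the three claims with $o(1)$ in place of $\varepsilon$ along any sequence of parameters with

$$
L\to\infty,\qquad L/k\to0,\qquad k/T\to0.
$$

Passing to a subsequence, we may assume that $r$ is constant or tends to infinity. Part (a) follows from Theorem 1, since $\omega_r\sim\pi r$.

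**Removing reflection.** Let $G\in\mathcal G^\circ(S)$ and $n=\lceil T/L\rceil$, so $n\to\infty$ and $n/T\to0$. We prolong the curve until it comes to rest.

Continue $p$ beyond $T$ to a sequence $y$ with $\nabla^my_t=0$ for $t>T$. By Lemma 4 and summation, $\|\nabla^jy_t\|=O(L^j)$ for $j\le m$ and $j<t\le T+n$. So there is $c\in(0,\frac12)$, depending only on $m$, with $\|y_t-p_T\|\le\frac12$ for $T\le t\le T+cn$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put

$$
z_t=p_T+\chi\Big(\frac{t-T}{cn}\Big)(y_t-p_T),\qquad s_t=\|z_t\|\in[\tfrac12,\tfrac32],\qquad p'_t=z_t/s_t .
$$

Then $p'_t=p_t$ for $t\le T$, and $p'_t=p_T$ for $t\ge T+n/2$.

By (6), $\nabla^jz=O(L^j)$ for $j\le m$. Apply (6) to $s^2=\langle z,z\rangle$. The coefficient of $\nabla^js_t$ is $s_t+s_{t-j}\ge1$, so induction gives $\nabla^js=O(L^j)$. The same induction applied to $sp'=z$ gives $\nabla^jp'=O(L^j)$.

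Do likewise at the left end. We obtain $T'=T+2n$ unit vectors, constant near both ends, whose Gram matrix $G'$ contains $G$ as a principal submatrix. After reindexing, they satisfy the hypotheses of Lemma 5 with parameters

$$
T',\qquad L'=LT'/T\sim L,\qquad K=O(1),\qquad \eta=(n+m+1)/T'\to0.
$$

For these vectors the left side of (7) is at most $(1+o(1))S$. Lemma 1, (7) and Lemma 5 thus approximate $G'$ to error $(1+o(1))\mathcal E$, using rank $r$ and the first $k$ cosines of length $T'$. On the original indices these cosines are the columns of $C_k^\circ$. Restricting to those indices proves (b).

**Completing a curve.** We turn to (c). Fix $\delta\in(0,\frac1{10})$ and put $J=[0,1-\delta]$. From now on, constants may depend on $\delta$. The remaining interval $[1-\delta,1]$ will be used to enforce exact centering.

**Lemma 6.** *Let $\gamma$ map $J$ to the unit sphere of $\mathbb R^d$, $d\ge2$, and be constant near each endpoint. Suppose that $\gamma^{(m-1)}$ is $L^m$-Lipschitz and that $b=T^{-1}\sum_{x_t\in J}\gamma(x_t)$ has norm at most $\delta/5$. If $L$ and $T$ are large in terms of $m$ and $\delta$, then the vectors $p_t=\gamma(x_t)$, $x_t\in J$, extend to a sequence with Gram matrix in $\mathcal G(S)$.*

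*Proof.* Identify a two-dimensional subspace containing $b$ and $\gamma(1-\delta)$ with $\mathbb C$, so that $\gamma(1-\delta)=1$. Divide $[1-\delta,1]$ into four equal parts. Let $\chi_i$ be a smooth function supported in the interior of the $i$-th part and equal to $1$ on its middle nine tenths.

For $\alpha,\beta\in[-\frac\pi2,\frac\pi2]$, continue the curve by

$$
\gamma=\exp\Big(\mathrm i\big[\alpha\chi_1+(\pi-\alpha)\chi_2+(\tfrac\pi2-\beta)(\chi_3-\chi_4)\big]\Big).
$$

Uniformly in $\alpha$ and $\beta$,

$$
\Big|\frac1{\delta T}\sum_{t\le T}\gamma(x_t)-\frac{\sin\beta+\mathrm i\sin\alpha}2\Big|\le\frac15+\frac15+o(1)<\frac12 .
$$

The real part of the sum has opposite signs on the sides $\beta=\pm\pi/2$, and its imaginary part has opposite signs on $\alpha=\pm\pi/2$. By the Poincaré–Miranda theorem, the sum vanishes for some $(\alpha,\beta)$.

The added piece has $m$-th derivative $O(1)$. The whole curve is constant near $0$ and $1$, so its even $2$-periodic extension satisfies $\|\gamma^{(m)}\|\le L^m$ almost everywhere. Sampling this extension gives the reflected sequence, and each $\nabla^mp_t$ is an average of $\gamma^{(m)}$. ∎

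Choose four intervals $I_1,\dots,I_4$ of equal length that fill $J$ except for three gaps of total length $\delta/10$. Fix a smooth function $\theta$ on $[0,1]$ equal to $(2i-1)\pi/4$ on $I_i$. Then $|\int_Je^{\mathrm i\theta}|\le\delta/10$.

**The rank lower bound.** By Lemma 1, it suffices to make $\lambda_{r+1}(G)$ large.

If $r$ is constant, take a fixed smooth curve on the unit sphere of $\mathbb R^{r+1}$ that rests for equal times at all the points $\pm e_1,\dots,\pm e_{r+1}$. Let the transitions between them take total time $\delta/10$. Lemma 6 gives $G\in\mathcal G(S)$ with $\lambda_{r+1}(G)/T\ge(1-2\delta)/(r+1)$ eventually.

Suppose instead that $r\to\infty$. Let $T_1$ be the number of points $x_t$ in $[\delta,1-2\delta]$, and put $\ell=T_1/T\to1-3\delta$. With $n=\lceil(r+1)/2\rceil$, define

$$
z(x)=n^{-1/2}\big(e^{2\pi\mathrm ijx/\ell}\big)_{j=1}^n\in\mathbb C^n=\mathbb R^{2n}.
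$$

Then $\|z\|=1$ and $\|z^{(j)}\|=O(r^j)$. The number $M=\|z^{(m)}(x)\|$ does not depend on $x$, and

$$
M^2=\frac1n\sum_{j=1}^n\Big(\frac{2\pi j}\ell\Big)^{2m}\sim\frac{(\pi r/\ell)^{2m}}{2m+1}.
$$

Fix a smooth $\chi:J\to[0,1]$, supported in the interior and equal to $1$ on $[\delta,1-2\delta]$. Set

$$
\alpha=(1-\delta)\min(1,L^m/M),\qquad
\gamma=\big(\sqrt{1-\alpha^2\chi^2}\;e^{\mathrm i\theta},\ \alpha\chi z\big).
$$

This is a unit curve, and eventually

$$
\|\gamma^{(m)}\|\le\alpha M(1+O(1/r))+O(1)\le L^m.
$$

Integration by parts in each coordinate gives $\|\int\chi z\|=O(n^{-1/2})$. The associated Riemann sum differs from the integral by $O(r/T)$. So the second component contributes $o(1)$ to $b$.

To control the first component, we choose $\chi$ symmetric about the midpoint of $J$, and equal to $1$ outside two end intervals of total length $\delta/20$. This is compatible with the requirements above. Its mean then has modulus at most $\delta/10+\delta/20+o(1)$, so Lemma 6 applies.

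Since $2n<T_1$, discrete orthogonality gives $\sum z(x_t)z(x_t)^\top=\frac{T_1}{2n}I_{2n}$ over the $T_1$ selected points. The matrix with rows $\alpha z(x_t)$ is a submatrix of the matrix with rows $p_t$. Hence $\lambda_{r+1}(G)\ge\lambda_{2n}(G)\ge\alpha^2T_1/(2n)$.

In both cases we have found $G\in\mathcal G(S)$ with

$$
\frac{\lambda_{r+1}(G)}T\ge(1-o(1))(1-3\delta)^{2m+3}\min\Big(\frac1{r+1},\frac{(2m+1)S}{\pi^{2m}r^{2m+1}}\Big). \tag{10}
$$

**The frequency lower bound.** Fix $F\in\mathbb R^{T\times k}$. We use the theorem of Hobby and Rice (1965): for any $N$ integrable real functions on an interval, some $\pm1$-valued function with at most $N$ sign changes is orthogonal to all of them.

Now put $\ell=1-2\delta$ and $n=\lceil\delta k\rceil$. Choose closed intervals $J_i$ of length $\ell/4$ in the interiors of the $I_i$, and let $J_*$ be their union. For a function $u$ equal to $\pm1$ on $J_*$ and $0$ elsewhere, set

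$$
\phi(x)=\int_0^x\frac{(x-y)^{m-1}}{(m-1)!}u(y)\,dy,\qquad v_t=-\phi(x_t)\sin\theta(x_t).
$$

We impose the following conditions.

1. $\int_{J_i}y^ju(y)\,dy=0$ for $i\le4$ and $0\le j<m$.
2. $\phi(j/n)=0$ for $1\le j\le n$.
3. The vector $v$ is orthogonal to the columns of $F$, to $(\cos\theta(x_t))_t$, and to $(\sin\theta(x_t))_t$.

These are $N=4m+n+k+2$ orthogonality conditions on $u$. Place the four intervals end to end. The Hobby–Rice theorem gives a solution with at most $N$ sign changes on the resulting interval.

By condition 1, the functions $\phi,\dots,\phi^{(m-1)}$ vanish outside the interior of $J_*$. The concatenated $\phi$ therefore extends to an $\ell$-periodic function. Its $m$-th derivative takes values $\pm1$, has mean zero, and changes sign at most $N+1$ times per period. Lemma 3(b) and Parseval's identity give

$$
\int_0^1\phi^2\ge\ell\,\kappa_m^2\Big(\frac{\ell}{\pi(N+1)}\Big)^{2m}. \tag{11}
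$$

By condition 2 and Rolle's theorem, $\|\phi^{(j)}\|_\infty\le(m/n)^{m-j}=O(k^{j-m})$ for $j\le m$. Writing $\|\phi\|_T$ for the norm of the sampled vector, we deduce that

$$
\|\phi\|_T^2=\int_0^1\phi^2+O(k^{1-2m}/T)=(1+o(1))\int_0^1\phi^2. \tag{12}
$$

Let $\mu=(1-\delta)L^m$, and define the planar curve $\gamma=e^{\mathrm i(\theta+\mu\phi)}$ on $J$. We have $\mu\phi=o(1)$ uniformly. For $1\le j<m$, the $j$-th derivative of the phase is

$$
O(1)+O\big(L^j(L/k)^{m-j}\big)=o(L^j).
$$

The chain rule then gives $|\gamma^{(m)}|\le\mu+o(L^m)\le L^m$. Also $|b|\le\delta/10+o(1)$. Lemma 6 supplies $G\in\mathcal G(S)$.

Put $w_t=\cos\theta(x_t)\,\mathbf 1\{x_t\in J_*\}$, and let

$$
Z_v=\frac1T\sum_tv_t\gamma(x_t),\qquad Z_w=\frac1T\sum_tw_t\gamma(x_t).
$$

On $J_*$ we have $\sin^2\theta=\cos^2\theta=\frac12$, and $\sin\theta\cos\theta$ has mean zero. Thus $Z_w=\ell/2+o(1)$.

Expand $\gamma=e^{\mathrm i\theta}\big(1+\mathrm i\mu\phi\,(1+o(1))\big)$. Condition 3 cancels the contribution of the first term to $Z_v$, which leaves

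$$
\operatorname{Re}Z_v=\big(\tfrac12+o(1)\big)\mu\|\phi\|_T^2,\qquad |Z_v|=O(\mu\|\phi\|_T^2).
$$

Finally, $v^\top F=0$, $\|v\|_T=\|\phi\|_T/\sqrt2$ and $\|w\|_T\le1/\sqrt2$. Therefore

$$
\mathrm{err}_r(G,F)\ge\frac{v^\top Gw}{T\|v\|\|w\|}
=\frac{\operatorname{Re}(Z_v\overline{Z_w})}{\|v\|_T\|w\|_T}
\ge\Big(\frac\ell2-o(1)\Big)\mu\|\phi\|_T .
$$

Inserting (11) and (12) gives

$$
\mathrm{err}_r(G,F)\ge(1-o(1))\,\frac{(1-\delta)(1-2\delta)^{m+3/2}}{(1+\delta)^m}\cdot\frac{\kappa_m}2\frac{\sqrt S}{(\pi k)^m}. \tag{13}
$$

All error terms are uniform in $F$. Choose whichever of the examples (10) and (13) gives the larger bound, and then let $\delta\to0$. This proves (c) and completes the proof of Theorem 2. ∎

### A.3 On the transposed cosine vectors

We justify the remark in Section 1.1. Choose a smooth $\theta$ on $[0,1]$, constant near both ends, with $\theta(x+\frac12)=\theta(x)+\pi$ for $0\le x\le\frac12$. For even $T$, the planar unit vectors $p_t=e^{\mathrm i\theta(x_t)}$ are centered, and $S_1(G)$ is bounded independently of $T$.

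Let $\mathcal K$ be the integral operator on $L^2[0,1]$ with kernel $\cos(\theta(x)-\theta(y))$. Let $P_k$ project onto the span of the functions $\cos((s-\frac12)\pi x)$, $s\le k$. Letting $T\to\infty$ in the printed bound with $m=1$ would give $\|(I-P_k)g\|_{L^2}=O(1/k)$ for each fixed $g$ in the range of $\mathcal K$.

That range contains $g=\cos(\theta-\theta(1))$, which has $g(1)=1$. Two integrations by parts show that

$$
\int_0^1g(x)\cos\big((s-\tfrac12)\pi x\big)\,dx=\frac{(-1)^{s-1}}{(s-\frac12)\pi}+O(s^{-2}).
$$

These cosines are orthogonal, so $\|(I-P_k)g\|_{L^2}$ is at least a constant multiple of $k^{-1/2}$ for large $k$. This is a contradiction.
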